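# ON THE UNIQUENESS OF QUASIDIFFERENTIAL KERNELS OBEYING THE SUM AND LINEAR CHAIN RULES

Claude

*Autonomous unpublished manuscript*

Suppose that, in all finite dimensions at once, a nonempty compact convex set is attached to every function quasidifferentiable at a point. Suppose also that convex functions receive their subdifferential, and that the sum rule and the chain rule for linear maps hold as inclusions. We prove that this set is necessarily the Michel–Penot subdifferential, that is, a Demyanov difference. On differences of convex functions the same rules confine the set between the Michel–Penot and Clarke subdifferentials, and together with closedness of the graph they characterize Clarke's. No norm bound and no continuity in the function are assumed. Uniqueness is lost on piecewise linear functions, on Lipschitz functions, and when the dimension is bounded by any $n\ge3$.

AMS subject classification: 49J52, 26B25, 52A20.

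Key words: quasidifferential kernel, Demyanov difference, generalized gradient, d.c. function.

## 1. Introduction

A function $f$ given near $x\in\mathbb R^n$ is quasidifferentiable at $x$ in the sense of Demyanov and Rubinov [2] if its directional derivative has the form
$$f'(x;d)=\delta^*(d\mid\underline\partial f(x))-\delta^*(d\mid-\overline\partial f(x)).$$
Here $\delta^*(\cdot\mid A)$ is the support function of $A$, and both sets are nonempty, compact and convex. The pairs with this property form a large class $\mathcal Df(x)$. One would like to extract from it an object which is determined by $f$ and with which one can calculate. To this end Xia [15] studied the kernels
$$\partial_*f(x)=\bigcap_{\mathcal Df(x)}\big(\underline\partial f(x)+\overline\partial f(x)\big),\qquad \partial^*f(x)=\bigcap_{\mathcal Df(x)}\big(\overline\partial f(x)-\overline\partial f(x)\big).$$
Under two hypotheses on $f$, that paper represents $f'(x;\cdot)$ by the kernels, discusses their calculus, and compares them with Clarke's generalized gradient $\partial f(x)$ [1]. In the plane the kernels always form a quasidifferential [3]. Higher dimensions are considered in [16], and a variant of the kernel in [11].

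Another set determined by $\mathcal Df(x)$ is the Michel–Penot subdifferential $\partial^\diamond f(x)$ [12], with support function
$$f^\diamond(x;d)=\sup_y\,[f'(x;y+d)-f'(x;y)].\tag{1.1}$$
It is the generalized gradient of $f'(x;\cdot)$ at $0$, or the Demyanov difference of $\underline\partial f(x)$ and $-\overline\partial f(x)$ [14]. It lies in $\partial_*f(x)$.

We determine all constructions of this kind that have the most basic calculus. Move the base point to $0$, and identify functions which agree near $0$. Consider three classes, each comprising functions of every finite number of variables:

- $\mathcal H$, the differences of two finite sublinear functions;
- $\mathcal C$, the d.c. functions, i.e., the differences of two functions convex near $0$;
- $\mathcal Q$, all functions quasidifferentiable at $0$, continuous or not.

Thus $\mathcal H\subset\mathcal C\subset\mathcal Q$. A *kernel operator* on a class $\mathcal F$ assigns to each $f\in\mathcal F$ of $n$ variables a nonempty compact convex set $Kf\subset\mathbb R^n$, subject to the following.

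**Hypotheses:**

(H1) $Kg=\partial g(0)$ for every convex $g\in\mathcal F$;

(H2) $K(f_1+f_2)\subset Kf_1+Kf_2$;

(H3) $K(f\circ L)\subset L^{T}Kf$ for all linear maps $L:\mathbb R^m\to\mathbb R^n$ and all $m,n$.

Our main results are Theorems 2.4–2.6. On $\mathcal H$ and on $\mathcal Q$ there is exactly one kernel operator, namely $Kf=\partial^\diamond f(0)$. Every kernel operator on $\mathcal C$ satisfies
$$\partial^\diamond f(0)\subset Kf\subset\partial f(0).\tag{1.2}$$
This yields characterizations of the generalized gradient of d.c. functions and of the Demyanov difference. It also shows how much of Xia's kernels is compatible with the chain rule. Among operators on $\mathcal H$ with nonempty compact convex values that obey (H3), the largest inside $\partial_*$ is $\partial^\diamond$, and the only one inside $\partial^*$ is $\{0\}$ (Theorem 3.2).

The closest earlier work is Ioffe's axiomatic theory. He proved that the approximate subdifferential is minimal under natural requirements [6], and unique under four further properties [7], [8]. The axioms in [8] include a bound on subgradients by the Lipschitz constant. Hypotheses (H1)–(H3) contain nothing of this sort; they do not even prescribe $Kf$ for concave $f$. Nor does a well chosen decomposition $f=g-h$ give the upper bound in (1.2). By an example of Kopecká and Malý [9], $\partial f(0)$ can be a point while $\partial g(0)-\partial h(0)$ is never one. Our statement on convex sets is in the spirit of the characterizations of Minkowski addition by Gardner, Hug and Weil [4].

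The substance of the paper is the upper bound in (1.2); the lower bound is deduced from it in a few steps. A function that is nonincreasing in some direction is first extended by means of a median of three variables. It is then extended to many more variables so as to become almost convex in each of them separately. Diagonal restrictions of separately convex functions are the subject of Tartar's trace problem, see [10], although no result on that problem is used here.

## 2. Structure of kernel operators

Up to Theorem 2.4 and its corollary, $\mathcal F$ is $\mathcal H$ or $\mathcal C$, and from (H1) we use only the inclusion $Kg\subset\partial g(0)$. Statements about functions are meant near the origin. We write $f^\circ(0;d)$ for Clarke's directional derivative and put
$$k(f;d)=\delta^*(d\mid Kf).$$
This is finite and sublinear in $d$, and (H2), (H3) read
$$k(f_1+f_2;d)\le k(f_1;d)+k(f_2;d),\qquad k(f\circ L;d)\le k(f;Ld).\tag{2.1}$$
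The second relation is an equality when $L$ is invertible.

By Hartman's theorem [5], a composition of locally d.c. maps between open subsets of Euclidean spaces is locally d.c. A positively homogeneous member of $\mathcal C$ equals its directional derivative, so it lies in $\mathcal H$. All constructions below preserve positive homogeneity, and therefore stay in $\mathcal F$.

**Proposition 2.1.** (a) If $\ell$ is linear, then $k(f+\ell;d)=k(f;d)+\ell(d)$.

(b) If $f$ is constant along lines parallel to $d$, then $k(f;d)\le0$.

**Proof.** For (a), apply (2.1) with $\ell$ and with $-\ell$. In (b) we have $f=f\circ P$ for a projection $P$ with $Pd=0$. $\square$

A *profile* is a function $\psi\in C^2(\mathbb R)$ such that $\psi''$ has compact support. Put $\psi^\sharp(s,r)=|r|\,\psi(s/|r|)$, extended by continuity to $r=0$.

**Proposition 2.2.** (a) Let $\rho$ be a seminorm. Let $J(w,r)$ be convex and $C$-Lipschitz on $\{r>\rho(w)\}$ near the origin, and extend it by continuity. Then $J(w,\rho(w))+C\rho(w)$ is convex near $0$.

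(b) For every profile $\psi$ one has $\psi^\sharp\in\mathcal H$. At a point with $r>0$, its first and second derivatives along a vector $(\dot s,\dot r)$ are
$$\psi(\lambda)\dot r+\psi'(\lambda)\eta\quad\text{and}\quad \frac1r\psi''(\lambda)\eta^2,\qquad\text{where }\lambda=s/r,\ \ \eta=\dot s-\lambda\dot r.\tag{2.2}$$

**Proof.** (a) The function $J+Cr$ is convex on $\{r\ge\rho(w)\}$ and nondecreasing in $r$, and $\rho$ is convex.

(b) Formulae (2.2) follow by differentiation. The gradient $(\psi',\psi-\lambda\psi')$ is bounded. If $\psi$ is convex, (a) shows that $\psi^\sharp+C|r|$ is convex for large $C$. Every profile is a difference of two convex profiles. $\square$

For $u\in\mathcal F$ and a nonnegative $\varphi\in C_c^\infty$ on the same space, put
$$u_\varphi(w,r)=\int u(w+r\xi)\varphi(\xi)\,d\xi,\qquad r\in\mathbb R.$$
This function is smooth for $r>0$. It is convex in $(w,r)$ when $u$ is convex, so $u_\varphi\in\mathcal F$ in general. We call $\varphi$ a *mollifier* if $\int\varphi=1$.

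The next lemma is the main step.

**Lemma 2.3.** Let $u(y,s)$ belong to $\mathcal F$, where $y\in\mathbb R^l$ and $s\in\mathbb R$, and let $e=(0,1)$. Let $\rho$ be a seminorm on $\mathbb R^l$ and let $a_0>0$. Suppose that $u$ is nonincreasing in $s$, and locally independent of $s$ where $|s|>a_0\rho(y)$. Then for every mollifier $\varphi$ the function
$$G(y,s)=u_\varphi(y,s,\rho(y))$$
satisfies $k(G;e)\le0$.

**Proof.** Choose a convex $v\in\mathcal F$ with $v+u$ convex, and put $\Phi=u_\varphi$, $\Gamma=v_\varphi$. Then $\Gamma$ and $\Gamma+\Phi$ are convex. The functions $u,v$ are Lipschitz and $\varphi$ has compact support. Hence there are $M,a>0$ such that, for $r>0$,
$$-M\le\Phi_s\le0,\qquad \Gamma_{ss}\le M/r,\qquad \Phi_s=0\ \text{ if } r\ge\rho(y)\text{ and }|s|\ge ar.\tag{2.3}$$

*Step 1: an extension of $G$.* Fix a mollifier $\omega$ supported in $[-2,-1]$. Let $\zeta$ be the profile with $\zeta''=\omega$ and $\zeta=0$ on $[-1,\infty)$. It is convex and nonnegative.

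Let $\Lambda>3a$. Choose a profile $\chi$ such that

- $\chi(\lambda)=\lambda$ on $[-\Lambda,a]$;
- $\chi''(\lambda)=\Lambda^{-1}\omega(\lambda/\Lambda)$ for $\lambda\le0$;
- $\chi''\le0$ on $[0,\infty)$ and $\chi'=0$ on $[2a,\infty)$.

Then $0\le\chi'\le1$, $\chi'$ vanishes outside $[-2\Lambda,2a]$, and $-2\Lambda\le\chi\le2a$. Choose also a profile $\beta$ with $\beta''\ge(\chi')^2$ and $\beta(\lambda)=0$ for large positive $\lambda$.

Let $N\ge2$ and $m=\lfloor3aN/\Lambda\rfloor+1$, so that $m\le N$. For $\mathbf s=(s_1,\dots,s_N)$ define
$$\sigma(\mathbf s,r)=\frac1N\sum_{j=1}^N\chi^\sharp(s_j,r),\qquad A(y,\mathbf s,r)=\Phi(y,\sigma(\mathbf s,r),r),$$
$$B(\mathbf s,r)=\frac MN\max_{|I|=m}\ \sum_{j\in I}\zeta^\sharp(s_j,\Lambda r),\qquad H(y,\mathbf s)=(A+B)(y,\mathbf s,\rho(y)),$$
where $I$ runs over subsets of $\{1,\dots,N\}$. The function $B$ is convex for $r>0$. Put
$$z(y,s)=\zeta^\sharp(s,\rho(y)),\qquad b(y,s)=\beta^\sharp(s,\rho(y)).$$
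Note that $b$ does not depend on $N$, and $z$ depends on neither $N$ nor $\Lambda$.

The last part of (2.3) gives $\Phi(y,\chi^\sharp(s,r),r)=\Phi(y,s,r)$ for $r>\rho(y)$, and by continuity for $r=\rho(y)$. Therefore
$$H(y,s,\dots,s)=G(y,s)+\frac{Mm}{N}\,z(\Lambda y,s).\tag{2.4}$$

*Step 2: $H$ is almost convex in each $s_j$.* Choose $\varphi^*\in C_c^\infty$ with $\varphi^*\ge\varphi(\cdot-ce)$ for all $c\in[-2\Lambda,2a]$, and put $V(y,r)=v_{\varphi^*}(y,0,r)$. For each such $c$, the function
$$V(y,r)-\Gamma(y,cr,r)=\int v((y,0)+r\xi)\,[\varphi^*(\xi)-\varphi(\xi-ce)]\,d\xi\tag{2.5}$$
is convex. We claim that
$$J=A+B+\frac{4M}{N^2}\beta^\sharp(s_1,r)+4M\sum_{j\ge2}\beta^\sharp(s_j,r)+2V(y,r)$$
is convex, near the origin, on the open convex set $\Omega=\{r>\rho(y)\}$.

Fix a point of $\Omega$, and let dots denote derivatives along a constant vector $(\dot y,\dot{\mathbf s},\dot r)$. Put
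$$\lambda_j=\frac{s_j}r,\qquad\eta_j=\dot s_j-\lambda_j\dot r,\qquad\mu=\frac\sigma r,\qquad\nu=\frac1N\sum_j\chi'(\lambda_j)\eta_j .$$
By (2.2),
$$\dot\sigma=\mu\dot r+\nu,\qquad\ddot\sigma=\frac1{Nr}\sum_j\chi''(\lambda_j)\eta_j^2 .$$
Write $D^2\Phi[\cdot]$ and $D^2\Gamma[\cdot]$ for the Hessian quadratic forms at $(y,\mu r,r)$. Since $D^2\Phi\ge-D^2\Gamma$ and $D^2\Gamma\ge0$, we get
$$\begin{aligned}\ddot A&=D^2\Phi[(\dot y,\mu\dot r+\nu,\dot r)]+\Phi_s\ddot\sigma\\ &\ge-2D^2\Gamma[(\dot y,\mu\dot r,\dot r)]-2\Gamma_{ss}\nu^2+\Phi_s\ddot\sigma\\ &\ge-2\ddot V-\frac{2M}r\nu^2+\Phi_s\ddot\sigma .\end{aligned}$$
In the last line we used (2.3), and (2.5) with the constant $c$ equal to the value of $\mu$ at the fixed point. By the Cauchy–Schwarz inequality,
$$\nu^2\le\frac2{N^2}\beta''(\lambda_1)\eta_1^2+2\sum_{j\ge2}\beta''(\lambda_j)\eta_j^2 .$$
Hence the second derivative of $J-B$ along the given vector is at least $\Phi_s\ddot\sigma$.

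We cover $\Omega$ by two open sets. On $\Omega_1$, fewer than $m$ of the numbers $\lambda_j$ are $\le-\Lambda$. There the maximum defining $B$ equals the sum over all $j$, and so
$$\ddot B=\frac M{Nr}\sum_j\max\{\chi''(\lambda_j),0\}\,\eta_j^2\ge-\Phi_s\ddot\sigma .$$
Thus $J$ is locally convex on $\Omega_1$.

On $\Omega_2=\{\mu<-a\}$ we have $\Phi_s=0$. Both $J-B$ and $B$ are then locally convex there.

A point outside $\Omega_1$ has $\mu\le-\Lambda m/N+2a<-a$, so it lies in $\Omega_2$. This proves the claim.

*Step 3: use of the hypotheses.* The function $J$ is d.c., hence Lipschitz near the origin. By Proposition 2.2(a) there is $W\in\mathcal F$, independent of $s_1$, such that
$$P(y,\mathbf s)=H(y,\mathbf s)+\frac{4M}{N^2}\,b(y,s_1)+W$$
is convex.

Let $e_j$ be the unit vector of the $s_j$-axis. On the ray $\mathbb R_+e_1$ we have $\rho=\sigma=B=b=0$, so $P'(0;e_1)=0$. Now use (H1), (H2), Proposition 2.1(b), and (H3) for the map $(y,\mathbf s)\mapsto4MN^{-2}(y,s_1)$. Since $b$ is positively homogeneous, we obtain
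$$k(H;e_1)\le\frac{4M}{N^2}\,k(-b;e).$$
By symmetry the same bound holds for every $e_j$. Hence
$$k(H;e_1+\dots+e_N)\le\frac{4M}{N}\,k(-b;e).$$
Apply (2.1) to (2.4), using the diagonal embedding and the map $(y,s)\mapsto MmN^{-1}(\Lambda y,s)$. This gives
$$k(G;e)\le\frac{4M}N\,k(-b;e)+\frac{Mm}N\,k(-z;e).$$
As $N\to\infty$, the right side tends to $3aM\Lambda^{-1}k(-z;e)$. Finally let $\Lambda\to\infty$. $\square$

**Theorem 2.4.** Let $K$ be defined on $\mathcal H$ or on $\mathcal C$, with nonempty compact convex values. Suppose that (H2) and (H3) hold, and that $Kg\subset\partial g(0)$ for convex $g$. Then $Kf\subset\partial f(0)$ for every $f$ in the class.

**Proof.** Fix $d\ne0$ and a linear function $\ell$ with $\ell(d)=1$. For $c>f^\circ(0;d)$, the function $f-c\ell$ is nonincreasing along $d$ near the origin. By Proposition 2.1(a) it suffices to prove that $k(f;d)\le0$ when $f$ itself is nonincreasing along $d$.

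For $t\in\mathbb R^3$ let $\operatorname{med}t$ be the median of the coordinates, and let $R(t)=\max_it_i-\min_it_i$. The function $R$ is a seminorm. With a fixed mollifier $\varphi$ and $\theta>0$, put
$$u(x,t)=f(x+(\operatorname{med}t)\,d),\qquad E(x,t,\tau)=u_\varphi(x,t,R(\tau)),\qquad F_\theta(x,t)=E(x,t,\theta t).$$
Denote by $e_i$ and $e_i'$ the unit vectors of the $t_i$- and $\tau_i$-axes. The map
$$Lx=(x-\ell(x)d,\ \ell(x),\ell(x),\ell(x))$$
satisfies $F_\theta\circ L=f$ and $Ld=e_1+e_2+e_3$. Hence
$$k(f;d)\le\sum_{i=1}^3k(F_\theta;e_i).\tag{2.6}$$

Put $G(x,t,\tau_1)=E(x,t,(\tau_1,\theta t_2,\theta t_3))$. Since $F_\theta(x,t)=G(x,t,\theta t_1)$, we have
$$k(F_\theta;e_1)\le k(G;e_1+\theta e_1')\le k(G;e_1)+\theta\,k(E;e_1').$$
We apply Lemma 2.3 to $G$, with
$$y=(x,t_2,t_3,\tau_1),\qquad s=t_1-t_2,\qquad\rho(y)=R(\tau_1,\theta t_2,\theta t_3).$$
In these coordinates $e=e_1$. Adding the variable $\tau_1$, on which $u$ does not depend, and changing coordinates linearly only replaces $\varphi$ by another mollifier.

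The function $u$ is nonincreasing in $s$. If $|s|>\rho(y)/\theta$, then $|t_1-t_2|>|t_2-t_3|$. So $t_1$ lies outside the closed interval with endpoints $t_2,t_3$, and the median is locally independent of $t_1$. The lemma therefore gives $k(G;e_1)\le0$.

The same argument applies to $e_2$ and $e_3$. Thus (2.6) yields
$$k(f;d)\le\theta\sum_{i=1}^3k(E;e_i').$$
The function $E$ does not depend on $\theta$, and we let $\theta\downarrow0$. $\square$

**Corollary 1.** Under the same assumptions, if $f_1-f_2$ is nonincreasing along $d$, then $k(f_1;d)\le k(f_2;d)$.

**Proof.** We have $k(f_1;d)\le k(f_2;d)+k(f_1-f_2;d)$, and the last term is nonpositive. $\square$

Equality in (H1) now gives the lower bound.

**Theorem 2.5.** Every kernel operator on $\mathcal H$ or on $\mathcal C$ satisfies $\partial^\diamond f(0)\subset Kf$.

**Proof.** If $f=g_1-g_2$ with $g_1,g_2$ convex, then $g_1'(0;d)\le k(f;d)+g_2'(0;d)$ by (H1) and (H2). So $k(f;d)\ge f'(0;d)$.

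Let $\pi_N(x)=\max\{0,\min_ix_i\}$ on $\mathbb R^N$, $N\ge2$, and let $\mathbf 1=(1,\dots,1)$. Then $k(\pi_N;\mathbf 1)\ge1$. By (H3), the convex set $K\pi_N$ is invariant under permutations of the coordinates. It therefore contains a point $\alpha\mathbf 1$ with $\alpha\ge1/N$. For $e=(1,\dots,1,-1)$ this gives
$$k(\pi_N;e)\ge1-2/N.$$

Put $Lx=(x_1+x_N,x_1)$, so that $Le=(0,1)$. The function $\pi_2\circ L$ is nondecreasing along $e$, with derivative $1$ in the open positive orthant. The function $\pi_N$ has derivative at most $1$ along $e$ and vanishes outside that orthant. By Corollary 1 and (2.1), $k(\pi_N;e)\le k(\pi_2;(0,1))$. Letting $N\to\infty$, we obtain
$$k(\pi_2;(0,1))\ge1.\tag{2.7}$$

We must prove that $k(f;d)\ge f'(0;y+d)-f'(0;y)$ for all $y,d$. Composing with $(s,t)\mapsto sy+td$, we may assume that $n=2$, $y=(1,0)$ and $d=(0,1)$. Let $c<f'(0;y+d)-f'(0;y)$, and put $\gamma_i(t)=g_i'(0;(1,t))$. There is $t_0\in(0,1)$ at which both $\gamma_i$ are differentiable and $\gamma_1'(t_0)-\gamma_2'(t_0)>c$.

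As $s\downarrow0$, the convex functions $t\mapsto[g_i(s,st)-g_i(0)]/s$ converge pointwise to $\gamma_i$. Their one-sided derivatives at $t$ therefore tend to $\gamma_i'(t_0)$ as $s\downarrow0$ and $t\to t_0$ [13, Theorem 24.5]. Hence, for some $\varepsilon>0$, we have $\partial_tf>c$ almost everywhere near the origin in the sector $0<t-t_0s<\varepsilon s$.

Let $M>|c|$ be a Lipschitz constant of $f$, and put
$$q(s,t)=-Mt+\pi_2\big((M+c)\varepsilon s,\ (M+c)(t-t_0s)\big).$$
Then $\partial_tq=c$ in the sector, and $\partial_tq=-M$ almost everywhere outside it. So $q-f$ is nonincreasing along $d$. The linear map inside $\pi_2$ is invertible. Corollary 1, Proposition 2.1(a) and (2.7) now give
$$k(f;d)\ge k(q;d)=-M+(M+c)\,k(\pi_2;(0,1))\ge c.\qquad\square$$

**Theorem 2.6.** On each of the classes $\mathcal H$ and $\mathcal Q$ there is exactly one kernel operator, namely $Kf=\partial^\diamond f(0)$.

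**Proof.** It is immediate from (1.1) that $\partial^\diamond$ satisfies (H1)–(H3). For $f\in\mathcal H$, homogeneity gives $f^\circ(0;\cdot)=f^\diamond(0;\cdot)$. Uniqueness on $\mathcal H$ thus follows from Theorems 2.4 and 2.5.

Let $K$ be a kernel operator on $\mathcal Q$, and let $w\in\mathcal Q$ satisfy $w'(0;\cdot)=0$. We may assume that $w$ is defined on all of $\mathbb R^n$. Define $F$ on $\mathbb R^n\times\mathbb R^n$ by
$$F(x,x/j)=w(jx),\qquad j=1,2,\dots,$$
and by $F=w(0)$ off these subspaces, which meet only at the origin. The derivative of $F$ at $0$ along every ray is zero, so $F\in\mathcal Q$.

We have $w=F\circ L_j$ with $L_jx=(x/j,x/j^2)$. Hence $Kw\subset L_j^TKF$ for all $j$. Since $KF$ is bounded, $Kw=\{0\}$.

For any $f\in\mathcal Q$, apply this to $w=\pm(f-f'(0;\cdot))$. Then (H2) gives $Kf=K(f'(0;\cdot))=\partial^\diamond f(0)$. $\square$

For a kernel operator on $\mathcal C$ and a locally d.c. function $f$, put $Kf(x)=K(f(x+\cdot))$.

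**Corollary 2.** Clarke's generalized gradient is the only kernel operator on $\mathcal C$ for which all the mappings $x\mapsto Kf(x)$ have closed graph.

**Proof.** The generalized gradient has these properties [1]. Conversely, Theorem 2.5 gives $\nabla f(x)\in Kf(x)$ at points of differentiability. The set $\partial f(x)$ is the convex hull of the limits of such gradients [1, Theorem 2.5.1], so $\partial f(x)\subset Kf(x)$. Theorem 2.4 gives the opposite inclusion. $\square$

**Corollary 3.** Let $\ominus$ be a binary operation on the nonempty compact convex subsets of $\mathbb R^n$, given for every $n$. Suppose that
$$A\ominus\{0\}=A,\qquad(A+C)\ominus(B+C)=A\ominus B,$$
$$A\ominus C\subset(A\ominus B)+(B\ominus C),\qquad LA\ominus LB\subset L(A\ominus B)$$
for all $A,B,C$ and all linear maps $L$ between these spaces. Then $\ominus$ is the Demyanov difference.

**Proof.** By the second condition,
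$$K\big(\delta^*(\cdot\mid A)-\delta^*(\cdot\mid B)\big)=A\ominus B$$
is well defined on $\mathcal H$. The first condition is (H1) and the fourth is (H3). The third, applied to $A+A'$, $B+A'$ and $B+B'$, gives (H2). Now use Theorem 2.6. $\square$

**Remark 1.** If an operator with nonempty bounded, possibly nonconvex, values satisfies (H1)–(H3), then so does its closed convex hull. The theorems above apply to that hull.

## 3. Calculus on kernels and examples

The other usual rules are consequences of the three hypotheses.

**Rule 3.1.** Every kernel operator on $\mathcal Q$ satisfies
$$K(\lambda f)=\lambda Kf\quad(\lambda\in\mathbb R),\qquad K(f_1f_2)\subset f_1(0)Kf_2+f_2(0)Kf_1 .$$
If $f$ is the maximum or the minimum of finitely many $f_i\in\mathcal Q$, then
$$Kf\subset\operatorname{co}\bigcup\{Kf_i:\ f_i(0)=f(0)\}.$$
If $f\in\mathcal Q$ has a local extremum at $0$, then $0\in Kf$.

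**Proof.** Use Theorem 2.6 and insert the usual formulae for directional derivatives in (1.1). The substitution $y\mapsto y-d$ gives $(-f)^\diamond(0;d)=f^\diamond(0;-d)$. An increment of a maximum or minimum does not exceed the largest increment of its terms. At a local minimum, $f^\diamond(0;\cdot)\ge f'(0;\cdot)\ge0$. $\square$

For operators contained in Xia's kernels, or in their d.c. analogues, the sum rule need not be assumed.

**Theorem 3.2.** Let $\mathcal F$ be $\mathcal H$ or $\mathcal C$. Let $K$ be defined on $\mathcal F$, have nonempty compact convex values, and satisfy (H3).

(a) If $K(g-h)\subset\partial g(0)-\partial h(0)$ for all convex $g,h\in\mathcal F$, then $Kf\subset\partial f(0)$ for all $f\in\mathcal F$.

(b) If $K(g-h)\subset\partial h(0)-\partial h(0)$ for all convex $g,h\in\mathcal F$, then $Kf=\{0\}$ for all $f\in\mathcal F$.

On $\mathcal H$ the two assumptions mean $Kf\subset\partial_*f(0)$ and $Kf\subset\partial^*f(0)$, respectively.

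**Proof.** Let $p(f;d)$ be the infimum, over all decompositions $f=g-h$, of $g'(0;d)+h'(0;-d)$ in case (a), and of $h'(0;d)+h'(0;-d)$ in case (b). Call a finite function $\kappa(f;d)$ *admissible* if it is sublinear in $d$, satisfies the second inequality in (2.1), and does not exceed $p$. The support function $k$ of $K$ is admissible, and so is the supremum $\bar k$ of all admissible functions.

Write $(f\oplus F)(x,w)=f(x)+F(w)$. Adding decompositions gives
$$p(f\oplus F;(d,e))\le p(f;d)+p(F;e).$$
For $q=p$ and for $q=\bar k$ define
$$\kappa_q(f;d)=\sup_{F,e}\,\big[\bar k(f\oplus F;(d,e))-q(F;e)\big].$$
Both functions are convex and positively homogeneous in $d$, and satisfy the second inequality in (2.1).

We have $\kappa_p\le p$, so $\kappa_p$ is admissible and $\kappa_p\le\bar k$. With $f$ and $F$ exchanged, this says that $\kappa_{\bar k}\le p$. Hence $\kappa_{\bar k}\le\bar k$ as well. Restriction to the diagonal now gives
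$$\bar k(f+F;d)\le\bar k(f\oplus F;(d,d))\le\bar k(f;d)+\bar k(F;d).$$

In case (a), $\bar k(g;d)\le g'(0;d)$ for convex $g$, so Theorem 2.4 applies to $\bar k$. In case (b), $\bar k(g;d)\le0$ for convex $g$. Theorem 2.4 then applies to $f^\circ(0;d)+\bar k(f;d)$ and gives $\bar k\le0$. $\square$

**Remark 2.** On $\mathcal H$ the two functions $p$ are the subderivative and the superderivative of [15], and they satisfy the second inequality in (2.1). Take $f=\pi_2$ and $d=(0,-1)$. In any sublinear decomposition $f=g-h$ we have $g(d)=h(d)$, and the slope of $h(1,\cdot)$ jumps by at least $1$ at the point $1$. So both functions satisfy $p(f;d)\ge1$, whereas $f^\circ(0;d)=0$. By Theorem 3.2, neither can be sublinear in $d$ for all $f$ in all dimensions. The formulae of [15, Theorems 2.5 and 2.6] therefore do not extend to all quasidifferentiable functions.

We end with three examples on the scope of the results. In each, we add to $f^\circ(0;d)$ a seminorm $\Theta(f;\cdot)$ which satisfies (2.1) in the stated setting and vanishes for convex $f$, but not for all $f$.

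**Example 3.3 (bounded dimension).** Fix $n\ge3$, and write $x=(x',x_n)$. Let $\Sigma$ run over the images of the cone $\{x_n=\|x'\|>0\}$ under invertible linear maps. For $f\in\mathcal H$ on $\mathbb R^n$ put
$$\Theta(f;d)=\sup_\Sigma\ \operatorname*{ess\,sup}_{x\in\Sigma}\ \max\{0,-f'(x;d)-f'(x;-d)\},$$
with respect to surface measure. In lower dimensions put $\Theta=0$.

By Rademacher's theorem, both convex parts of $f$ are differentiable along $\Sigma$ at almost every $x\in\Sigma$. Their subdifferentials at $x$ are then segments parallel to the normal $\nu(x)$. Hence, for a number $c(x)$ and all $d$,
$$f'(x;d)+f'(x;-d)=c(x)\,|\langle\nu(x),d\rangle| .$$
So $\Theta(f;\cdot)$ is a seminorm. It is subadditive in $f$, zero for convex $f$, and covariant under invertible maps.

If $f$ is constant along some $e\ne0$, then $\Theta(f;\cdot)=0$, because $\langle\nu(x),e\rangle\ne0$ almost everywhere. Thus (2.1) holds for all linear maps between spaces of dimension at most $n$. Yet $\Theta$ is nonzero for $f=-\max\{\|x'\|,x_n\}$. So uniqueness fails when only these spaces are considered. Using $\Theta$ in every dimension $n\ge3$ shows that (H3) cannot be restricted to invertible maps either.

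**Example 3.4 (a smaller class).** Let $f$ be positively homogeneous and piecewise linear. Consider the finite sums
$$\sum_Pc_P|\langle\nu_P,\cdot\rangle|,\qquad c_P\ge0,$$
whose addition makes $f$ convex. Here $P$ runs over hyperplanes through $0$, with unit normals $\nu_P$. This is a classical way to convexify such a function.

Convexity can be checked across each wall separately. So there is a least such sum $\Theta(f;\cdot)$, in which $2c_P$ is the largest downward jump of the normal derivative across $P$, or $0$ if there is none. Minimality gives both inequalities (2.1). Moreover, $\Theta(f;\cdot)$ vanishes exactly for convex $f$. Hence uniqueness fails on the piecewise linear members of $\mathcal H$.

**Example 3.5 (a larger class).** Let $f$ be locally Lipschitz. For $e\in\mathbb R^n$ and $\psi\in C_c^\infty(\mathbb R^n)$ with $\|\partial_e^2\psi\|_{L^1}\le1$, put
$$I(y,r)=\int(\partial_df)(y+r\xi)\,\partial_e^2\psi(\xi)\,d\xi,$$
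$$\Theta_0(f,x;d)=\sup_{e,\psi}\ \limsup_{y\to x,\ N\to\infty,\ Nr\downarrow0}\ \frac1N\sum_{j=1}^N|I(y+jre,r)| .$$
Let $\Theta(f,x;d)$ be the upper semicontinuous envelope of $\Theta_0$ in $x$. It is a finite seminorm in $d$ and is subadditive in $f$.

For the chain rule, take a pair $(e,\psi)$ for $f\circ L$. Replace it by $Le$ and the push-forward of $\psi$ under $L$, mollified at scale $\varepsilon$. The new pair satisfies the same norm condition. Integration by parts shows that the integrals change by $O(\varepsilon)$, uniformly in $y$ and $r$. This gives (2.1).

Let $f$ be convex, $e\ne0$, and $\tilde f(\xi)=f(y+r\xi)/r$. Then
$$I(y+jre,r)=-\int\partial_d\psi(\xi-je)\ \partial_e^2\tilde f(d\xi).$$
The supports of these test functions have bounded overlap, and lie in a tube of fixed cross-section parallel to $e$. The nonnegative measure $\partial_e^2\tilde f$ has bounded mass there, since $\tilde f$ has the same Lipschitz constant as $f$. So the sum over $j$ stays bounded, and $\Theta=0$.

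Finally take $f(t)=t^2\sin(1/t)$, with $e=d=1$, $y=1/(2\pi i)$ and $r=2\pi y^2$. As the integer $i$ tends to infinity, $f'(y+r\xi)\to-\cos2\pi\xi$ locally uniformly. Letting $N$ grow slowly and choosing $\psi$ with $\int\psi''(\xi)\cos2\pi\xi\,d\xi\ne0$, we get $\Theta(f,0;1)>0$.

Thus on Lipschitz functions there is a kernel operator with closed graph that is strictly larger than Clarke's. Theorem 2.4 and Corollary 2 do not extend from d.c. functions to that class.

## REFERENCES

[1] F.H. Clarke: Optimization and nonsmooth analysis. Wiley, New York 1983.

[2] V.F. Demyanov, A.M. Rubinov: Quasidifferential calculus. Optimization Software, New York 1986.

[3] Y. Gao, Z.-Q. Xia, L.-W. Zhang: Kernelled quasidifferential for a quasidifferentiable function in two-dimensional space, J. Convex Anal. 8 (2001) 401–408.

[4] R.J. Gardner, D. Hug, W. Weil: Operations between sets in geometry, J. Eur. Math. Soc. 15 (2013) 2297–2352.

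[5] P. Hartman: On functions representable as a difference of convex functions, Pacific J. Math. 9 (1959) 707–713.

[6] A.D. Ioffe: Approximate subdifferentials and applications. I. The finite-dimensional theory, Trans. Amer. Math. Soc. 281 (1984) 389–416.

[7] A.D. Ioffe: Variational analysis and mathematical economics 1: Subdifferential calculus and the second theorem of welfare economics, Adv. Math. Econ. 12 (2009) 71–95.

[8] A.D. Ioffe: On the theory of subdifferentials, Adv. Nonlinear Anal. 1 (2012) 47–120.

[9] E. Kopecká, J. Malý: Remarks on delta-convex functions, Comment. Math. Univ. Carolin. 31 (1990) 501–510.

[10] O. Kurka, D. Pokorný: Notes on the trace problem for separately convex functions, ESAIM Control Optim. Calc. Var. 23 (2017) 1617–1648.

[11] S.-D. Lin, F.-M. Xiao, Z.-Q. Xia, L.-P. Pang: Research on adjoint kernelled quasidifferential, Abstr. Appl. Anal. (2014), Article 131482.

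[12] P. Michel, J.-P. Penot: Calcul sous-différentiel pour des fonctions lipschitziennes et non lipschitziennes, C. R. Acad. Sci. Paris Sér. I 298 (1984) 269–272.

[13] R.T. Rockafellar: Convex analysis. Princeton Univ. Press, Princeton 1970.

[14] A.M. Rubinov, I.S. Akhundov: Difference of compact sets in the sense of Demyanov and its application to non-smooth analysis, Optimization 23 (1992) 179–188.

[15] Z.-Q. Xia: On quasidifferential kernels, Demonstratio Math. 26 (1993) 159–182.

[16] L.-W. Zhang, Z.-Q. Xia, Y. Gao, M.-Z. Wang: Star-kernels and star-differentials in quasidifferential analysis, J. Convex Anal. 9 (2002) 139–158.
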